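# Universal Libraries of Prior Solutions for Transfer and Composition in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved several reinforcement learning (RL) tasks would like to solve further ones without returning to its environment. Known exact composition rules need special dynamics and rewards, and in general a correction must be learned from transition data. We show that no such data is needed when the prior tasks are chosen well. There is a random library of $\widetilde O(H^3\varepsilon^{-2}\log M)$ tasks, drawn without knowledge of the dynamics or of future tasks, whose optimal action-value functions determine those of any $M$ further tasks to accuracy $\varepsilon$. Here $H$ is the effective horizon, and the dependence on the number of states is polylogarithmic. The result holds for all stochastic dynamics, temperatures and composition functions, and we prove a lower bound that matches it up to logarithmic factors. This form of transfer plans in a model decoded from the library, so we also determine the cost of avoiding planning. At any fixed positive temperature, weighted sums of polynomially many prior solutions approximate the solutions of all bounded linear combinations of $d$ primitive rewards. We find the asymptotically optimal exponent of this polynomial, and show that no polynomial suffices without entropy regularization.

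## Introduction

Reinforcement learning (RL) agents are usually trained on one reward function at a time, and a change of reward sends them back to the environment for more experience. The hope behind transfer learning is that this eventually stops. Once enough tasks have been solved, their solutions should contain what is needed for the next one.

Task composition is a concrete form of that hope. For goal-reaching tasks with deterministic dynamics, a few solved tasks determine the solutions of exponentially many others (Nangue Tasse, James, and Rosman 2020). For general dynamics and rewards, Adamczyk et al. (2023a) showed that the error of a naively composed solution is itself the optimal value function of an entropy-regularized task. This corrective value function must be learned from transitions. A basic question therefore remains: how many tasks must an agent solve before *the solutions alone* determine the solutions of other tasks?

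Counting parameters suggests a discouraging answer. With $n$ states, a next-state distribution has $n-1$ degrees of freedom, and each solved task imposes only one linear equation on it. Identifying the dynamics thus takes about $n$ tasks.

We show that transfer takes only polylogarithmically many in $n$. A few suitably randomized equations cannot identify a distribution, but they can be turned into a *sample* from it, and samples are enough for planning. Up to logarithmic factors, one prior solution is worth one simulator call at every state-action pair. It follows that $N$ prior solutions can serve a number of new tasks that is exponential in $N\varepsilon^2/H^3$, up to logarithmic factors in the exponent. We prove that this rate is optimal. The same approach handles changes of temperature and discount factor, as well as mixtures of dynamics.

We then consider zero-shot composition in the strict sense, where the new value at a state is computed from the prior values at that state. Here entropy regularization is decisive. It reduces the required library from superpolynomial to polynomial size in the number of primitive rewards.

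## Prior Work

Exact composition rules are known for linearly solvable problems (Todorov 2009) and for deterministic tasks that differ only at terminal states (van Niekerk et al. 2019; Nangue Tasse, James, and Rosman 2020; Terrés-Caballero and van Hoof 2026). Under general dynamics, composed value functions give bounds (Haarnoja et al. 2018; Adamczyk et al. 2023b), and the gap can be closed by further learning (Hunt et al. 2019; Adamczyk et al. 2023a). Successor features transfer policies across linear reward families (Barreto et al. 2017). The coverage sets used to guarantee optimality can be exponentially large in the number of features, and reducing them is an active topic (Alegre et al. 2025).

Another line of work asks when values or policies determine a model of the environment (Grimm et al. 2020; Richens et al. 2025; Letcher et al. 2026). Our libraries are far too small to identify the model. To our knowledge, no earlier result transfers to arbitrary rewards under arbitrary stochastic dynamics from polylogarithmically many solved tasks.

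Several of our tools come from other fields. Sampling from linear measurements was developed for streaming algorithms (Monemizadeh and Woodruff 2010; Andoni, Krauthgamer, and Onak 2011). Lemma 1 is a noise-tolerant variant of the perfect samplers of Jayaram and Woodruff (2018). Our planning analysis adapts Azar, Munos, and Kappen (2013), and our first lower bound uses the information-theoretic method of Hadar et al. (2019). The zero-shot rule combines the interpolation method of Barvinok (2016) with the classical $L^1$ approximation of the conjugate Poisson kernel, due to Krein and Sz.-Nagy. Its lower bound uses the pattern matrices of Sherstov (2011) and the symmetrization of Minsky and Papert.

## Preliminaries

A task is a tuple $\langle\mathcal S,\mathcal A,p,r,\gamma,\beta,\pi_0\rangle$ with dynamics $p$, bounded reward $r(s,a,s')$, discount factor $\gamma\in[1/2,1)$, inverse temperature $\beta\in(0,\infty]$ and prior policy $\pi_0>0$. We assume at least two states and two actions, and write
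$$n=|\mathcal S|,\qquad m=|\mathcal S||\mathcal A|,\qquad H=\frac1{1-\gamma}.$$
The solution of the task is the function $Q^*$ satisfying
$$Q^*(s,a)=\mathbb E_{s'\sim p}\big[r(s,a,s')+\gamma V^*(s')\big],\qquad V^*(s)=\frac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q^*(s,a)}.\tag{1}$$
For $\beta=\infty$ the second equation is a maximum, which gives un-regularized RL.

Equation (1) defines a monotone $\gamma$-contraction $\mathcal B$ on state-value functions. With $\|\cdot\|$ denoting the supremum norm, every bounded $V$ therefore satisfies
$$\|V-V^*\|\le H\|\mathcal BV-V\|.\tag{2}$$
Rewards in $[0,1]$ give $0\le V^*\le H$. An $\varepsilon$-accurate estimate of $Q^*$ determines the optimal policy within a factor $e^{2\beta\varepsilon}$.

**Definition (Library).** A *library* is a list of tasks that differ only in their rewards. A *$\xi$-solution* of the library is a list of tables, each within $\xi$ of the corresponding $Q^*$. The errors may be adversarial. A *target* is a further task of the same kind whose reward lies in $[0,1]$.

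The agent knows every component of these tasks except $p$. We write $c,C$ for positive absolute constants unless stated otherwise. With $M\ge2$ targets and failure probability $\delta$, the notation $\widetilde O$ hides powers of $\log\big(mH\log(2M)/(\varepsilon\delta)\big)$.

## Change of Rewards

The starting point is that a few expectations under a distribution can be converted into a sample from it. (All proofs appear in the Appendix.)

**Lemma 1 (Sampling from Expectations).** *For $\zeta\in(0,1)$ there are a random list of $O(\log(n/\zeta))$ test functions $u:\mathcal S\to[-1,1]$ and a decoder with the following property. For every distribution $\mu$ on $\mathcal S$ there is a random variable $X\in\mathcal S\cup\{\bot\}$, determined by $\mu$ and the random seed, such that:*

1. *$\Pr(X\ne\bot)\ge c/\log n$, and conditionally on $X\neq\bot$ the law of $X$ is exactly $\mu$.*
2. *With probability at least $1-\zeta$, the decoder returns $X$ from any numbers within $\zeta^3/(500n^2)$ of the expectations $\mathbb E_\mu u$.*

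The test functions do not depend on $\mu$, so one list serves every state-action pair at once. Building them into rewards gives our main result.

**Theorem 2 (Universal Library).** *Let $\varepsilon,\delta\in(0,1)$ and $M\ge2$. There is a random library of*
$$N=\widetilde O\!\left(\frac{H^3\log M}{\varepsilon^2}\right)\tag{3}$$
*tasks, drawn without knowledge of the dynamics or the targets, with the following property. For every $p$ and every list of $M$ targets, with probability at least $1-\delta$, a polynomial-time algorithm computes the solutions of all targets to accuracy $\varepsilon$ from any $\xi$-solution of the library. Here $1/\xi$ is polynomial in $m$, $H$, $1/\varepsilon$, $1/\delta$ and $\log M$.*

The algorithm never observes a transition. It decodes an empirical model from the tables and solves each target in that model. The targets need not resemble each other or the library. They only need to be chosen independently of its random seed.

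For $\beta\ge1$ and a uniform prior, the library rewards have magnitude $\widetilde O(1)$. The next result shows that Equation (3) is then optimal in all three parameters up to logarithmic factors, even for libraries built adaptively.

**Theorem 3 (Lower Bound).** *Let $H\ge C$, $\beta\in[1,\infty]$, $\varepsilon\in(0,1)$, $M\ge16$ and $n\ge CH^3\varepsilon^{-2}\log M$, with two actions and a uniform prior. Suppose a randomized procedure chooses $N$ library rewards bounded by $B$, each after seeing $\xi$-solutions of the earlier ones, and then receives $M$ targets. Suppose that for all dynamics, solution errors and targets, it solves every target to accuracy $\varepsilon$ with probability at least $2/3$. Then*
$$N\ge\frac{c\,H^3\log M}{\varepsilon^2\log(2+2HB/\xi)}.$$

The library of Theorem 2 uses rewards that depend on the next state. If rewards depend only on $(s,a)$, the dynamics appear only through long-run values, and their one-step effect must be recovered from these. A polylogarithmic library still exists.

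**Theorem 4 (State-Action Rewards).** *If library and target rewards are restricted to functions of $(s,a)$, Theorem 2 holds with $N=\widetilde O\big(H^{O(1)}\varepsilon^{-2}\log M\big)$.*

## Change of Dynamics

Adamczyk et al. (2023a) raise the question of composing tasks with different dynamics, and also mention changes of temperature and discount factor. Decoded samples handle mixtures of dynamics together with both of these changes.

**Corollary 5.** *Suppose independent libraries from Theorem 2, with $\delta/d$ in place of $\delta$, are solved under dynamics $p_1,\dots,p_d$. The conclusion of Theorem 2 then holds for any $M$ tasks with rewards in $[0,1]$ and dynamics*
$$p(\cdot|s,a)=\sum_{j=1}^d w_j(s,a)\,p_j(\cdot|s,a),$$
*where the convex weights $w_j(s,a)$ are known. Each task may have its own weights, temperature, prior policy, and discount factor at most $\gamma$.*

## Composition of Rewards

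Following Adamczyk et al. (2023a), the composition of primitive rewards $r^{(1)},\dots,r^{(d)}$ under a function $f$ is the task with reward $f(r^{(1)},\dots,r^{(d)})$. Theorem 2 places no structural condition on $f$.

**Corollary 6 (Arbitrary Compositions).** *Fix any $M$ compositions with rewards in $[0,1]$. With probability $1-\delta$, the library of Theorem 2 solves all of them to accuracy $\varepsilon$, whatever the number of primitives. Likewise, $\widetilde O(dH^3\varepsilon^{-2})$ tasks suffice for all $[0,1]$-valued rewards in a fixed $d$-dimensional linear space.*

The exponential gain from composition therefore survives stochastic dynamics and globally varying rewards. However, these results involve planning, whereas the classical rules simply combine values at one state. We now ask what that stricter requirement costs.

Consider rewards $r_w=r_0+\sum_{j=1}^dw_j\phi_j$ that are bounded functions of $(s,a)$, with solutions $Q_w^*$. In the rest of this section the state space may be infinite, provided each state-action pair has finitely many successors.

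**Definition (Pointwise Rule).** A *pointwise rule* estimates $Q_w^*(s,a)$ by an arbitrary function of $w$, of $a$, and of the values at state $s$ of $r_0$, the $\phi_j$ and the library solutions.

We measure a change of reward by its *radius*
$$\operatorname{rad}(\phi)=\sup_{\pi,s}\Big|\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,s_0=s\Big]\Big|.$$
The radius is at most $H\|\phi\|$. For rewards paid once at a terminal goal it is at most $\|\phi\|$, whatever the horizon.

**Theorem 7 (Zero-Shot Composition).** *Let $\beta<\infty$, $0<\varepsilon\le R$ and*
$$k=\left\lfloor\frac{\log\coth(\beta\varepsilon/2)}{\log\coth(\beta R/2)}\right\rfloor.$$
*There are a step $h>0$ and coefficient functions $c_\alpha(w)$, indexed by $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|\le k$ and depending only on $d,\beta,R,\varepsilon$, with the following property. In every environment where each $\operatorname{rad}(\phi_j)\le R$, and for every $w\in[-1,1]^d$ with $\operatorname{rad}(r_w-r_0)\le R$,*
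$$\Big\|Q_w^*-r_w-\sum_\alpha c_\alpha(w)\big(Q^*_{h\alpha}-r_{h\alpha}\big)\Big\|\le\gamma\varepsilon.\tag{4}$$
*The library has $\binom{d+k}{k}$ tasks. For fixed $\beta,R,\varepsilon$, both $1/h$ and $\sum_\alpha|c_\alpha(w)|$ are polynomially bounded in $d$.*

This library is deterministic and its size does not depend on the state space. The bound on the coefficients shows that inverse-polynomial accuracy in the prior solutions is enough. Nonlinear rules cannot substantially improve the exponent $k$.

**Theorem 8 (Optimality of the Exponent).** *Let $\beta<\infty$ and $\Lambda=\log(1/(\beta\varepsilon))\ge3$, and suppose*
$$K=\left\lfloor\frac{\Lambda-\log(2+2\Lambda)}{\log\coth(\beta R/2)}\right\rfloor\ge1.$$
*For all large $d$ there is an environment with $d$ terminal goals, with $r_0=0$ and with $\phi_j$ paying $R$ at goal $j$, in which the following holds. Any library of tasks $r_w$, $w\in\mathbb R^d$, that supports a pointwise rule of error $\gamma\varepsilon$ on all $w\in\{\pm1\}^d$ has size $\Omega(d^K)$. The implied constant depends only on $\beta,R,\varepsilon$. For $\beta=\infty$ and $\varepsilon\le R/2$, the corresponding bound is $2^{\Omega(\sqrt d)}$.*

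Both the library and the rule in Theorem 8 may be tailored to the environment. Together, Theorems 7 and 8 show that the optimal exponent of $d$ is
$$(1+o(1))\,\frac{\log(1/(\beta\varepsilon))}{\log\coth(\beta R/2)}\qquad\text{as }\varepsilon\to0.$$

## Discussion

These results quantify the information held in prior solutions. A library much too small to identify the environment can still replace transition data for exponentially many new tasks. In particular, the corrective value functions for reward changes and compositions can be computed from such a library alone.

Entropy regularization plays different roles in the two kinds of transfer. With planning, the same library bound holds at every temperature. For pointwise composition, regularization is what makes polynomial libraries possible. It extends the value function analytically to complex rewards, and the width of that extension determines the optimal exponent.

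## Limitations and Future Work

Our library tasks are designed probes, and they must be solved to inverse-polynomial accuracy. Learning them from samples may cost more than learning a model directly. The theorems thus bound the number of prior solutions and do not claim a saving in total experience. Whether naturally occurring tasks can serve the same purpose is open. We report no experiments.

Theorem 3 assumes finite precision and $\beta\ge1$. The power of $H$ in Theorem 4 is large and has not been optimized. The exponent in Theorem 7 grows exponentially with $\beta R$, which limits that rule to moderate changes of reward. Theorem 8 shows this growth to be necessary at high accuracy, using a continuum of start states and a number of actions that depends on $\beta,R,\varepsilon$.

## Appendix Overview

The Appendix proves the results in the order in which they appear, recalling each claim briefly. Theorem 4 and the two corollaries reuse steps from the proof of Theorem 2.

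## Proofs

### Proof of Lemma 1

*A logarithmic number of approximate expectations yields an exact sample with probability $\Omega(1/\log n)$.*

**Construction.** Give each state an independent rate-one Poisson process on $(0,1)$, and call its points *marks*. Mark $j$ has a label $t_j$ (its state), a position $U_j$, and independent uniform signs $\sigma_{j1},\dots,\sigma_{jL}$, where $L=\lceil6\log(5/\zeta)\rceil$. Draw $\theta$ uniformly from $[2,3]$. Encode the states by distinct strings of $\lceil\log_2n\rceil$ signs $\mathrm{bit}_b(t)$. Define
$$u_0(t)=\sum_{j:t_j=t}\frac1{U_j},\qquad u_l(t)=\sum_{j:t_j=t}\frac{\sigma_{jl}}{U_j}\quad(1\le l\le L),\qquad v_b(t)=\mathrm{bit}_b(t)\,u_0(t).$$
The test functions are these functions divided by $\max(1,\|u_0\|)$.

The decoder undoes the scaling and estimates
$$Z=\min_{1\le l\le L}|\mathbb E_\mu u_l|-0.9\,\mathbb E_\mu u_0.$$
If the estimate exceeds $\theta$, it returns the state whose bits are the signs of the estimated $\mathbb E_\mu v_b$. Otherwise, or if there is no such state, it returns $\bot$.

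Give mark $j$ the weight $x_j=\mu(t_j)/U_j$, and call it *heavy* if $x_j>1$. Then $\mathbb E_\mu u_0=W:=\sum_jx_j$ and $\mathbb E_\mu u_l=\sum_j\sigma_{jl}x_j$. Let $X$ be the label of the heaviest mark if $Z>\theta$ and a heavy mark exists. Otherwise let $X=\bot$.

**Claim 1.** In the coordinate $U_j/\mu(t)$, the heavy marks of state $t$ form a Poisson process of rate $\mu(t)$ on $(0,1)$. Their union is a rate-one process whose labels are independent draws from $\mu$. These labels are independent of the heavy weights, the signs, $\theta$, and the remaining marks. The event $X\ne\bot$ depends only on weights, signs and $\theta$. Hence $X$ has conditional law $\mu$.

The marks that are not heavy have expected total weight $\sum_t\mu(t)\log(1/\mu(t))\le\log n$. Their total $y$ is thus at most $2\log n$ with probability at least $1/2$. Independently, with probability $e^{-1}/(38\log n+30)$, there is exactly one heavy mark and its weight $x$ exceeds $38\log n+30$. On both events, $Z\ge0.1x-1.9y>3\geq\theta$.

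**Claim 2.** We exclude four events, each of probability at most $\zeta/5$:

- Some position is below $\zeta/(5n)$.
- There are more than $5n/\zeta$ marks.
- $|Z-\theta|\le\zeta/10$.
- $Z>\theta$ although every weight is at most $2W/3$.

To bound the last event, condition on the weights. Chebyshev's inequality gives $\Pr(|\mathbb E_\mu u_l|>0.9W)\le(2/3)/0.81<0.83$, independently for each $l$, and $0.83^L\le\zeta/5$.

Outside these events, $\|u_0\|\le25n^2/\zeta^2$, so each unscaled expectation has error at most $\zeta/20$. The decoder therefore compares $Z$ with $\theta$ correctly. If $Z>\theta$, then $W\ge10Z>20$, and one mark has weight above $2W/3$. That mark is heavy and determines the sign of each $\mathbb E_\mu v_b$ with margin at least $W/3$. The decoder returns its label. ∎

### Proof of Theorem 2

*A random library of $\widetilde O(H^3\varepsilon^{-2}\log M)$ tasks solves any $M$ targets.*

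**Step 1: expectations from solutions.** For a test function $u$ and an action $a_0$, define
$$r(s,a,s')=\begin{cases}\beta^{-1}\log\big(1/\pi_0(a_0|s)\big)&a=a_0,\\ u(s')-C_0&a\ne a_0,\end{cases}$$
where $C_0=2+\beta^{-1}\max\{0,\log(H/(\beta\xi))\}$. Terms with $\beta^{-1}$ are zero when $\beta=\infty$. Then
$$0\le\mathcal B0\le\beta^{-1}e^{-\beta(C_0-2)}\le\xi/H,$$
so $\|V^*\|\le\xi$ by Equation (2). For every $a\neq a_0$, adding $C_0$ to a $\xi$-solution gives $\mathbb E_{s'\sim p(\cdot|s,a)}u(s')$ within $2\xi$. Two choices of $a_0$ cover all state-action pairs.

**Step 2: samples.** Set
$$k=\lceil CH^3\varepsilon^{-2}\log(mM/\delta)\rceil,\qquad T=\lceil Ck\log n\rceil,\qquad\zeta=\frac{\delta}{3mT},\qquad\xi=\frac{\zeta^3}{1000n^2}.$$
Take $T$ independent copies of the list in Lemma 1, with two tasks per test function. The library has $O(T\log(n/\zeta))$ tasks, which gives Equation (3).

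Apply the decoder to every copy at every pair. With probability at least $1-\delta/3$, all outputs equal the ideal variables $X$. By a Chernoff bound, with probability at least $1-\delta/3$, every pair has at least $k$ ideal outputs other than $\bot$.

For the analysis, extend the sequence of copies indefinitely. The first $k$ such outputs at each pair are then independent samples from $p(\cdot|s,a)$. Samples at different pairs may be dependent, which does not affect the argument below.

**Step 3: planning.** Let $\hat p$ be the empirical dynamics. Fix a target, and let $\hat Q,\hat V,\hat\pi$ be its solution under $\hat p$. Write $\hat\sigma(F)(s,a)$ for the standard deviation of $F$ under $\hat p(\cdot|s,a)$, and put
$$e(s,a)=(\mathbb E_{\hat p}-\mathbb E_p)\big[r(s,a,s')+\gamma V^*(s')\big],\qquad L=\log(12mM/\delta).$$
The random variable in brackets lies in $[0,H]$. By the empirical Bernstein inequality (Maurer and Pontil 2009) and a union bound, with probability at least $1-\delta/3$,
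$$|e|\le C\sqrt{L/k}\,\big(1+\gamma\hat\sigma(V^*)\big)+CHL/k\tag{5}$$
for all pairs and targets. In particular $|e|\le1$, if the constant in $k$ is large enough.

For a policy $\pi$, let $\hat P^\pi$ be its empirical transition matrix and $\hat G^\pi=(I-\gamma\hat P^\pi)^{-1}$. Convexity of the soft maximum gives
$$\mathbb E_{\pi^*}(\hat Q-Q^*)\le\hat V-V^*\le\mathbb E_{\hat\pi}(\hat Q-Q^*).$$
Since $\hat Q-Q^*=e+\gamma\mathbb E_{\hat p}(\hat V-V^*)$, we obtain
$$\hat G^{\pi^*}\mathbb E_{\pi^*}e\le\hat V-V^*\le\hat G^{\hat\pi}\mathbb E_{\hat\pi}e.\tag{6}$$

Suppose $0\le F\le H$ and $F\le2+\gamma\hat P^\pi F$. Then $F^2-(\gamma\hat P^\pi F)^2\le4H$, and hence
$$\gamma^2\,\mathbb E_\pi\hat\sigma(F)^2\le\gamma\hat P^\pi F^2-F^2+4H.$$
Applying $\hat G^\pi$ to the right side gives at most $4H^2$. The rows of $\hat G^\pi$ sum to $H$, so Cauchy–Schwarz yields
$$\hat G^\pi\,\mathbb E_\pi[\gamma\hat\sigma(F)]\le2H^{3/2}.\tag{7}$$

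The hypothesis on $F$ holds for $(\pi^*,V^*)$, because $V^*\le\mathbb E_{\pi^*}Q^*$ and $|e|\le1$. It holds for $(\hat\pi,\hat V)$ because $\hat V\le\mathbb E_{\hat\pi}\hat Q$. Let $D=\|\hat V-V^*\|$, so that $\hat\sigma(V^*)\le\hat\sigma(\hat V)+D$. Equations (5)–(7) give
$$D\le C\sqrt{L/k}\,\big(H^{3/2}+HD\big)+CH^2L/k.$$
With a large enough constant in $k$, the term containing $D$ can be absorbed on the left, and $\|\hat Q-Q^*\|\le\|e\|+D\le\varepsilon/2$. Value iteration computes $\hat Q$ within $\varepsilon/2$ in $O(H\log(2H/\varepsilon))$ backups. ∎

### Proof of Theorem 3

*Every procedure needs $\Omega(H^3\varepsilon^{-2}\log M)$ tasks, up to a factor logarithmic in the precision.*

**Environment.** Put $b=\lceil8H\rceil$, $\eta=1500\varepsilon/H\le1$ and $\ell=\lceil C\eta^{-2}\log M\rceil$. The states include a root, one special leaf, and leaves $(i,j,\pm1)$ for $i\le b$ and $j\le\ell$. At each leaf, one action returns to the root and the other enters an absorbing copy of that leaf. Any remaining states are isolated and absorbing.

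The dynamics hide a uniformly random $x\in\{\pm1\}^{b\times\ell}$. Both root actions lead to the special leaf with probability $1/(b+1)$, and to each leaf $(i,j,x_{ij})$ with probability $1/((b+1)\ell)$.

**Information in the library.** The solution of a library task depends on $x$ only through its two root entries, and the other entries are 1-Lipschitz functions of these. Answer each task by rounding the root entries to multiples of $\xi$ and computing the rest from them. Let $U$ consist of the procedure's seed and all answers. Since $|Q^*|\le HB$,
$$I(U;x)\le2N\log(2+2HB/\xi).\tag{8}$$

**Targets.** A target is indexed by $i\le b$ and $y\in\{\pm1\}^\ell$. It pays $1$ in the absorbing copies of the special leaf and of the leaves $(i,j,y_j)$. It pays $\beta^{-1}\log2$ at every leaf, and $0$ elsewhere. The root reaches a leaf with a paying copy with probability
$$q=\frac1{b+1}\Big(\frac32+\frac{\langle x_i,y\rangle}{2\ell}\Big)\in\Big[\frac1{10H},\frac1{4H}\Big].$$
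Both root entries of $Q^*$ equal the solution $v=v(q)\in[0,H]$ of
$$v=\gamma\big[qL_1(v)+(1-q)L_0(v)\big],\qquad L_z(v)=\beta^{-1}\log\big(e^{\beta\gamma v}+e^{\beta\gamma Hz}\big).$$

We show that $v$ is sensitive to $q$, taking $H$ large throughout. From $v\ge\gamma^2(qH+(1-q)v)$ we get $v\ge H/25$. In this range $e^{-\beta\gamma v}\le1/H$, so $L_0(v)\le\gamma v+1/H$ and $L_0'(v)\ge\gamma(1-1/H)$. Next, $v\le\gamma v+q(H+1)+1/H$ gives $v\le H/3$, so $L_1(v)-L_0(v)\ge H/2$.

For $q'>q$, monotonicity gives $v'=v(q')\ge v$. Subtracting the two fixed-point equations,
$$v'-v\ge\gamma(q'-q)H/2+(1-4/H)(v'-v).$$
Hence
$$v(q')-v(q)\ge H^2(q'-q)/10.\tag{9}$$

**Finding a planted target.** Fix $i$ and draw $J$ uniformly from $\{1,\dots,M\}$. Let each coordinate of $y^J$ independently agree with that of $x_i$ with probability $(1+\eta)/2$. Let the other vectors in $Y=(y^1,\dots,y^M)$ be independent and uniform.

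By Hoeffding's inequality, with probability at least $0.9$, we have $\langle x_i,y^J\rangle\ge2\eta\ell/3$ and all other inner products are at most $\eta\ell/3$. By Equation (9), the planted target's root value then exceeds all others by at least $\eta H/600>2\varepsilon$. The procedure therefore identifies $J$ from $(U,Y)$ with probability at least $1/2$.

Since $Y$ is independent of $J$, Fano's inequality gives
$$\tfrac14\log M\le I(J;U\mid Y)\le I(J,Y;U)=I(y^J;U).$$

A binary symmetric channel with correlation $\eta$ contracts mutual information by a factor $\eta^2$ (Ahlswede and Gács 1976). The chain rule and data processing then give
$$I(U;y^J)\le\sum_jI(U,x_{i,<j};y^J_j)\le\eta^2\sum_jI(U,x_{i,<j};x_{ij})=\eta^2I(U;x_i).$$
Summing over the independent blocks,
$$I(U;x)\ge\sum_iI(U;x_i)\ge\frac{b\log M}{4\eta^2}\ge\frac{cH^3\log M}{\varepsilon^2}.$$
Comparison with Equation (8) completes the proof. ∎

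### Proof of Theorem 4

*Rewards that depend only on $(s,a)$ suffice, at a polynomial cost in $H$.*

Fix an action $a_0$ with transition matrix $P_0$, and let $P$ be the full $m\times n$ transition matrix. The matrices $G=(1-\gamma)(I-\gamma P_0)^{-1}$ and $PG$ are stochastic. For a test function $u$, use the reward
$$r(s,a)=(1-\gamma)u(s)+\begin{cases}\beta^{-1}\log\big(1/\pi_0(a_0|s)\big)&a=a_0,\\-C_0&a\ne a_0,\end{cases}$$
with $C_0$ as before. Since $Gu=(1-\gamma)u+\gamma P_0Gu$ and $\|Gu\|\le1$,
$$0\le\mathcal B(Gu)-Gu\le\beta^{-1}e^{-\beta(C_0-2)}\le\xi/H.$$
By Equation (2), a $\xi$-solution gives both $Gu$ and $PGu$ within $O(\xi)$. As in Step 2 of the proof of Theorem 2, we can thus decode samples from every row of $G$ and $PG$. By Hoeffding's inequality, a fresh batch of $\widetilde O(\vartheta^{-2}\log M)$ tasks lets us multiply either matrix by a vector $z$ with error $\vartheta\|z\|$, provided $z$ is independent of the batch.

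**Recovering one-step expectations.** We use $Pv=(PG)G^{-1}v$. Write
$$E=I-G=g(P_0),\qquad g(z)=\frac{\gamma(1-z)}{1-\gamma z}.$$
On the unit circle, $|g|\le2\gamma/(1+\gamma)\le\kappa:=1-1/(2H)$ and $|g'|\le H$. By Cauchy–Schwarz and Parseval's identity, the absolute Taylor coefficients of a function $f$ analytic near the closed unit disc sum to at most $\max|f|+2\max|f'|$. Since $P_0$ is stochastic,
$$\|E^j\|\le\kappa^j+2jH\kappa^{j-1},\qquad\sum_{j\ge0}\|E^j\|\le10H^3.$$

Let $\|v\|\le H$ and $z^*=G^{-1}v=H(I-\gamma P_0)v$, so that $\|z^*\|\le2H^2$. Starting from $z_0=0$ and using a fresh batch at each step, compute
$$z_{j+1}=z_j+v-Gz_j+e_j,\qquad\|e_j\|\le\vartheta\|z_j\|.$$
Then
$$z_j-z^*=-E^jz^*+\sum_{i<j}E^{j-1-i}e_i.$$
If $10H^3\vartheta\le1/2$, induction gives $\|z_j\|\le50H^5$. Take $\vartheta=c\varepsilon/H^9$ and $O(H\log(2H/\varepsilon))$ steps, then multiply by $PG$ with one more batch. The result is within $\varepsilon/(2H)$ of $Pv$.

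**Planning.** Run $O(H\log(2H/\varepsilon))$ soft Bellman backups using this subroutine, with fresh batches throughout and values clipped to $[0,H]$. Contraction gives error at most $\varepsilon$. The same batches serve all $M$ targets by a union bound. The total number of tasks is $\widetilde O(H^{20}\varepsilon^{-2}\log M)$. ∎

### Proof of Corollary 5

*The libraries also solve known mixtures of their dynamics.*

Decode $k$ samples per pair from each environment. To sample a mixture at $(s,a)$, draw $j$ with probability $w_j(s,a)$ and take the next unused sample from $p_j(\cdot|s,a)$. This gives $k$ independent samples from the mixture. Step 3 of the proof of Theorem 2 applies to each task separately, for any temperature and prior and any discount factor at most $\gamma$. ∎

### Proof of Corollary 6

*The library solves any $M$ compositions, or a whole linear space of rewards.*

The first claim is a case of Theorem 2. For the second, the rewards in question have an $\varepsilon/(4H)$-net of size $(CH/\varepsilon)^d$ in the supremum norm. Apply Theorem 2 to this net with accuracy $\varepsilon/2$. Both the true and the empirical solutions are $H$-Lipschitz in the reward, so the error is at most $\varepsilon$ everywhere. ∎

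### Proof of Theorem 7

*A weighted sum of $\binom{d+k}{k}$ prior solutions satisfies Equation (4).*

**Step 1: analytic extension.** Let
$$\Omega=\Big\{w\in\mathbb C^d:\operatorname{rad}\Big(\sum_j(\operatorname{Im}w_j)\phi_j\Big)<\frac\pi{2\beta}\Big\}.$$
We claim that $w\mapsto V_w^*(s)$ extends holomorphically to this convex domain, with $|\operatorname{Im}\beta V_w^*(s)|\le\pi/2$.

For $w\in\Omega$, let $V^-$ and $V^+$ be the least and greatest un-regularized values of the reward $\sum_j(\operatorname{Im}w_j)\phi_j$. Iterate Equation (1) with the principal logarithm, starting from the un-regularized value of $\sum_jw_j\phi_j$ under $\pi_0$. This starting function is linear in $w$ and has imaginary part between $V^-$ and $V^+$.

Suppose an iterate has imaginary part between $V^-$ and $V^+$. The Bellman equations for $V^\pm$ imply that the next action values satisfy $\operatorname{Im}Q(s,a)\in[V^-(s),V^+(s)]$. The numbers $e^{\beta Q(s,a)}$ thus lie in the sector with arguments in $\beta[V^-(s),V^+(s)]$. This sector is convex and lies in the open right half-plane, so it contains their average. The next iterate is therefore holomorphic and obeys the same bounds.

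At each state, the iterates have uniformly bounded imaginary parts and are bounded at $w=0$, so they are locally uniformly bounded. By Montel's theorem, a subsequence converges to a holomorphic function. For real $w$ the limit is $V_w^*(s)$, which proves the claim.

**Step 2: extrapolation along a line.** Fix $s$ and a target $w$. Put $F(z)=\beta V_{zw}^*(s)$ and $\rho=\tanh(\beta R/2)$. The function
$$G(u)=F\Big(\frac2{\beta R}\operatorname{artanh}u\Big)=\sum_{j\ge0}a_ju^j$$
is holomorphic in the unit disc, has real coefficients, and satisfies $|\operatorname{Im}G|\le\pi/2$ and $G(\rho)=F(1)$.

Let $D=k+1$ and define
$$\mathcal L(F)=\sum_{j=0}^k\omega_ja_j,\qquad\omega_j=\frac{\rho^j-\rho^{2D-j}}{1-\rho^{2D}},$$
with $\omega_j=0$ for $j\ge D$. The functional $\mathcal L$ is a fixed linear combination of the Taylor coefficients of $F$ of order at most $k$.

Let $g(\theta)$ be the boundary function of $\operatorname{Im}G$, so that $a_j=\frac1\pi\int_{-\pi}^\pi g(\theta)\sin j\theta\,d\theta$ for $j\ge1$. Then
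$$F(1)-\mathcal L(F)=\frac1\pi\int_{-\pi}^\pi g(\theta)E(\theta)\,d\theta,\qquad E(\theta)=\sum_{j\ge1}(\rho^j-\omega_j)\sin j\theta.$$
The sequences $\rho^{\pm j}$ solve $(1+\rho^2)x_j=\rho(x_{j-1}+x_{j+1})$. Consequently
$$(1-2\rho\cos\theta+\rho^2)E(\theta)=\rho\,\omega_{D-1}\sin D\theta,$$
so $E$ has the sign of $\sin D\theta$. Using $\operatorname{sign}(\sin D\theta)=\frac4\pi\sum_{l\text{ odd}}\sin(lD\theta)/l$, we obtain
$$|F(1)-\mathcal L(F)|\le\frac12\int_{-\pi}^\pi|E|=2\operatorname{artanh}(\rho^D)<\beta\varepsilon.\tag{10}$$
The last inequality is strict by the choice of $k$.

**Step 3: replacing derivatives by solved tasks.** In this step, constants may depend on $\beta,R,\varepsilon$. Let $f(w)=\beta V_w^*(s)$, and let $Tf$ be its degree-$k$ Taylor polynomial at $0$. Newton interpolation on the library is
$$If(w)=\sum_{|\alpha|\le k}(\Delta_h^\alpha f)(0)\prod_j\binom{w_j/h}{\alpha_j},$$
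where $\Delta_h^\alpha$ is the forward difference with step $h$. It reproduces polynomials of degree at most $k$.

For $h\le1/k$, $w\in[-1,1]^d$ and any function $e$, the absolute coefficients of $z\mapsto Ie(zw)$ sum to at most
$$\binom{d+k}{k}(4/h)^k\max_{|\alpha|\le k}|e(h\alpha)|.\tag{11}$$

The reward $\sum_j(\alpha_j/k)\phi_j$ has radius at most $R$. By Step 1, the Taylor coefficient of order $j\ge1$ of $z\mapsto f(z\alpha/k)$ has magnitude at most $2(2\beta R/\pi)^j$. Thus $|f-Tf|\le Ch^{k+1}$ on the library for small $h$.

Since $If-Tf=I(f-Tf)$, Equation (11) shows that $\mathcal L(z\mapsto If(zw))$ differs from $\mathcal L(F)$ by at most $Cd^kh$. Choose $h=cd^{-k}$ so that this is below the slack in Equation (10).

Define $c_\alpha(w)$ by
$$\mathcal L(z\mapsto If(zw))=\sum_\alpha c_\alpha(w)f(h\alpha).$$
These coefficients do not depend on $s$ or on the environment, and Equation (11) bounds their absolute sum by $C(d/h)^k$. We have shown that $\|V_w^*-\sum_\alpha c_\alpha(w)V^*_{h\alpha}\|\le\varepsilon$. Applying $\gamma\mathbb E_{s'\sim p}$ gives Equation (4). ∎

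### Proof of Theorem 8

*Every pointwise rule needs $\Omega(d^K)$ tasks, and $2^{\Omega(\sqrt d)}$ tasks when $\beta=\infty$.*

**Step 1: a soft maximum has high approximate degree.** For $y\in\{\pm1\}^J$ with mean $\bar y$, let
$$f(y)=\frac1\beta\log\Big(\frac1J\sum_ie^{\beta Ry_i}\Big)=\text{const}+\frac{g(\bar y)}\beta,\qquad g(t)=\log(1+\rho^2+2\rho t),$$
where $\rho=\tanh(\beta R/2)$. We have $-g(-\cos\theta)=2\sum_{j\ge1}\rho^j\cos(j\theta)/j$. Consider
$$\tau(\theta)=\operatorname{Re}\frac{(1-\rho^2)e^{iK\theta}}{(1-\rho e^{i\theta})^2}=(1-\rho^2)\sum_{l\ge0}(l+1)\rho^l\cos((K+l)\theta).$$
Its absolute value is bounded by the Poisson kernel, so it has mean absolute value at most $1$. It is orthogonal to polynomials in $\cos\theta$ of degree below $K$. The uniform distance on $[-1,1]$ from $g$ to polynomials of degree below $K$ is therefore at least
$$\rho^K(1-\rho^2)\sum_{l\ge0}\frac{(l+1)\rho^{2l}}{K+l}\ \ge\ \frac{\rho^K}{(1-\rho^2)K+2\rho^2}\ \ge\ \frac{\rho^K}{2+2K\log(1/\rho)}\ >\ \beta\varepsilon.$$
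The first inequality is Jensen's, for the distribution $(1-\rho^2)^2(l+1)\rho^{2l}$. The last uses $K\log(1/\rho)\le\Lambda-\log(2+2\Lambda)$.

Averaging a polynomial in $y$ over independent signs with mean $t$ gives a polynomial in $t$ of no larger degree. The same average of $g(\bar y)$ converges uniformly to $g(t)$ as $J\to\infty$. Hence, for some $J$ independent of $d$, the function $f$ has uniform distance $\eta>\varepsilon$ from polynomials of degree below $K$ on $\{\pm1\}^J$.

By duality there is a function $\psi$ on the cube with
$$\mathbb E|\psi|=1,\qquad\mathbb E[\psi f]=\eta,\qquad\hat\psi(S)=0\ \text{ for }|S|<K.$$
Expectations here are uniform, and $\hat\psi(S)$ are the Fourier coefficients.

**Step 2: the environment.** Let $L=\lfloor d/(2J)\rfloor$, and name $2JL$ of the goals $(i,j,\pm1)$, for $i\le J$ and $j\le L$. There are $J$ actions and a uniform prior.

For each $(\sigma,e)\in\{1,\dots,L\}^J\times\{\pm1\}^J$ there is a *hub* state. Its action $i$ collects the reward of goal $(i,\sigma_i,e_i)$ and enters an absorbing state with zero reward. For each distribution $\mu$ on the hubs there is a start state with zero reward, from which every action moves according to $\mu$.

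For $x\in\{\pm1\}^{J\times L}$, consider the task with weights $w_{(i,j,\pm1)}=\pm x_{ij}$ and weight $1$ on unused goals. Its hub values are
$$V_x(\sigma,e)=f(e_1x_{1\sigma_1},\dots,e_Jx_{J\sigma_J}).$$

**Step 3: a pointwise rule forces low rank.** Let $\mathcal U$ be the span of the constant vector and the hub values of the $N$ library tasks. Suppose some $V_x$ has uniform distance more than $\varepsilon$ from $\mathcal U$. By duality, there is a vector $\nu\perp\mathcal U$ with $\|\nu\|_1=1$ and $\langle\nu,V_x\rangle>\varepsilon$.

Twice the positive and negative parts of $\nu$ are distributions $\mu_+$ and $\mu_-$. At the two corresponding start states, all rewards and library solutions agree, while the target solutions differ by more than $2\gamma\varepsilon$. This contradicts the accuracy of the rule.

Hence the matrix $V=(V_x(\sigma,e))$ is entrywise within $\varepsilon$ of a matrix $\widetilde V$ of rank at most $N+1$.

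**Step 4: the rank is large.** Define $\Psi$ in the same way as $V$, with $\psi$ in place of $f$. Its Fourier expansion is
$$\Psi_x(\sigma,e)=\sum_S\ \sum_{t\in\{1,\dots,L\}^S}\hat\psi(S)\Big(\prod_{i\in S}x_{it_i}\Big)\Big(\mathbf 1[\sigma_S=t]\prod_{i\in S}e_i\Big).$$
Under the uniform measures, the factors in $x$ are orthonormal. The factors in $(\sigma,e)$ are orthogonal, with norms $L^{-|S|/2}$. Since $|\hat\psi(S)|\le1$, the kernel $\Psi$ has operator norm at most $L^{-K/2}$ between these $L^2$ spaces.

The entries of $\widetilde V$ are bounded by $R+\varepsilon$, so its trace norm is at most $\sqrt{N+1}\,(R+\varepsilon)$. Therefore
$$\eta-\varepsilon\le\mathbb E[\Psi\widetilde V]\le L^{-K/2}\sqrt{N+1}\,(R+\varepsilon),$$
which gives $N=\Omega(d^K)$.

For $\beta=\infty$, we have $f(y)=R\max_iy_i$. Approximating this function within $2R/3$ requires degree $\Omega(\sqrt J)$ (Nisan and Szegedy 1994). Steps 2–4 with $L=2$, $J=\lfloor d/4\rfloor$ and $\varepsilon\le R/2$ give $N=2^{\Omega(\sqrt d)}$. ∎
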